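# Scaled Graph Containment for Network Stability: A Hyperbolic Convexity Dichotomy and the Exact Hardness Threshold for Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-circular regions can enclose scaled graphs (SGs) more tightly than disks. This paper asks how much of that advantage an efficient network stability test can guarantee. We consider a stable LTI interconnection of causal components, possibly nonlinear and time-varying. Their hard SGs lie in a compact region $R$ that has the chord property and is strictly star-shaped about the origin. A sound test has loss $\varrho$ if it certifies every network that remains robustly stable for $\varrho R$. Let $\alpha(R)$ be the least dilation of $R$ that covers its hyperbolic convex hull. Circles alone achieve every loss above $\alpha(R)$ in polynomial time. For every convex $R$, we prove that every loss below $\alpha(R)$ is NP-hard, even for sparse static interconnections of components of bounded dimension. For a centered ellipse with real and imaginary semi-axes $a$ and $b$, the threshold is $\max\{1,a/b\}$. With scalar components, some loss above one is NP-hard for every region that is not hyperbolically convex. Thus, unless P = NP, losses arbitrarily close to one are achievable exactly for the hyperbolically convex regions.

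## I. Introduction

Scaled graphs describe the gain and phase of a nonlinear system by a subset of the complex plane [2], [3]. For a single loop, separation of two such sets certifies stability [3], [4]. For a large network, one would like to enclose the SG of each component in a simple region and decide stability from the regions and the interconnection alone [7].

A disk corresponds to a static multiplier [6], so disks lead to the classical dissipativity test for networks [10]. Baron-Prada, Krebbekx, Anta and Dörfler [1] proposed conic regions in order to obtain less conservative margins. They showed that an ellipse is hyperbolically convex (h-convex) exactly when it is at least as tall as it is wide. In their work, h-convexity is a hypothesis needed to certify containment for one component.

Two questions follow. Does a non-circular region certify more networks than the circles around it? If it does, can the improvement be obtained efficiently?

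This paper shows that h-convexity governs both questions, for compact, strictly star-shaped regions with the chord property. If the region is h-convex, one well-chosen circle per component already gives the exact margin against nonlinear and time-varying components. Otherwise circles lose at most a geometric factor $\alpha(R)>1$. The main result, Theorem 4, is that for every convex region this factor is the best that any polynomial-time test can guarantee, unless P = NP. With scalar components we obtain constant-factor hardness for every region that is not h-convex, and the exact threshold for centered ellipses with $a/b\le\sqrt2$.

The positive part adapts the necessity of constant scalings for time-varying uncertainty, due to Megretski and Treil [11] and Shamma [12]. The link between SGs and hyperbolic geometry is taken from Pates [5]. Graphical robustness conditions are known for a single LTI uncertainty [8] and for cyclic and cactus networks [9].

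The closest negative results concern structured singular values. Exact computation is NP-hard for real uncertainty [13], [14] and for complex LTI uncertainty [15]. Approximation is also hard for real uncertainty [16], [17], where the region is a line segment. To our knowledge, no matching upper and lower approximation factors were known for non-circular SG regions.

Our reductions start from the PCP theorem [18]. They use a tensorization argument of Dinur and Steurer [19], and the comparison of concentrated and spread vectors developed for norm problems in [20], [21].

## II. Preliminaries

### A. Signals, Systems, and Scaled Graphs

The spaces $\mathcal L_2$, $\mathcal L_{2e}$ and the truncation $\mathcal P_T$ have their usual meaning on $[0,\infty)$. For $u,y$ in a real Hilbert space, set

$$
[u,y]:=\sqrt{\|u\|^2\|y\|^2-\langle u,y\rangle^2},\qquad
z(u,y):=\frac{\langle u,y\rangle+\mathrm j[u,y]}{\|u\|^2}\quad(u\ne0).
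$$

Let $R\subset\mathbb C$ be bounded and symmetric about the real axis. The pair $(u,y)$ *lies in* $R$ if $u=y=0$, or if $u\neq0$ and $z(u,y)\in R$. For a causal system $H$, hard containment $\mathrm{SG}_e(H)\subset R$ means that $(\mathcal P_Tu,\mathcal P_THu)$ lies in $R$ for all $u\in\mathcal L_{2e}$ and $T>0$.

A *disk* $\mathbb D(c,r)$ is always closed and has a real center. A pair lies in it exactly when

$$
q(u,y):=r^2\|u\|^2-\|y-cu\|^2\ge0. \tag{1}
$$

### B. Regions, Networks, and Stability Tests

**Definition 1 (Region).** A *region* is a compact set $R\subset\mathbb C$ with $0\in R$ such that:

1. the chord $[z,\bar z]$ is contained in $R$ for every $z\in R$;
2. $\tau R\subset\operatorname{int}R$ for $0\le\tau<1$.

The word *convex*, without a prefix, refers to Euclidean convexity. Every compact convex set that is symmetric about the real axis and has $0$ in its interior is a region.

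A *network* is a stable rational transfer matrix $M$ whose channels are partitioned into $m$ groups. It is closed by causal components through

$$
u=My+d,\qquad y_i=H_iu_i,\quad i=1,\dots,m. \tag{2}
$$

The loop is *stable* if there is a $\gamma$ such that every solution in $\mathcal L_{2e}$ satisfies $\|\mathcal P_Tu\|\le\gamma\|\mathcal P_Td\|$ for all $T$. The network is *$R$-stable* if the loop is stable whenever $\mathrm{SG}_e(H_i)\subset R$ for all $i$. Its margin is $\sup\{\tau: M\text{ is }\tau R\text{-stable}\}$.

**Definition 2 (Loss).** Fix a region $R$ and $\varrho\ge1$. A *test for $R$ with loss $\varrho$* is an algorithm that accepts only $R$-stable networks and accepts every $\varrho R$-stable network. Its input is the partition and a realization of $M$ with rational entries and Hurwitz state matrix.

### C. Constraint Graphs

We use the following form of the PCP theorem.

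**Proposition 1 (Dinur [18]).** There are constants $L_0,D$ and $\eta_0>0$ for which the following problem is NP-hard. The input is a loopless multigraph on a set $V_0$, of maximum degree at most $D$, such that

$$
\sum_{e=\{v,w\}}(\varphi_v-\varphi_w)^2\ge\eta_0\sum_v(\varphi_v-\bar\varphi)^2\quad\text{for all }\varphi\in\mathbb R^{V_0}, \tag{3}
$$

where $\bar\varphi$ is the mean. Each edge $e=\{v,w\}$ carries two self-maps $\pi_{e,v},\pi_{e,w}$ of $\{1,\dots,L_0\}$. A labeling $l(\cdot)$ satisfies $e$ if $\pi_{e,v}(l(v))=\pi_{e,w}(l(w))$. One must distinguish between two cases:

- some labeling satisfies every edge;
- every labeling violates at least $\eta_0|V_0|$ edges.

The main theorem and preprocessing lemma of [18] give such a gap for binary constraints on bounded-degree expanders. The stated form follows by subdividing each edge and labeling the new vertex by the pairs that the edge allows, with repetitions to equalize the label sets.

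## III. The Region–Multiplier Connection

### A. From disks to the h-convex hull

The map $\Lambda(z):=(\operatorname{Re}z,|z|^2)$ sends the closed upper half-plane homeomorphically onto $\{(x,s):s\ge x^2\}$. It takes hyperbolic geodesics to straight segments. Hence a region $R$ is h-convex exactly when $\Lambda(R)$ is convex.

Let $\widehat R$ be the intersection of all disks containing $R$. It is a convex region. Define

$$
\alpha(R):=\min\{\varrho\ge1:\widehat R\subset\varrho R\}.
$$

A *sample of $R$* is a finite multiset $Z\subset\mathbb Q+\mathrm j\mathbb Q$ of nonreal points, invariant under conjugation and contained in $\tau R$ for some $\tau<1$. Write $\mathbb E$ for the uniform average. The *center* of $Z$ is the point $z_0$ with $\operatorname{Im}z_0>0$ and

$$
\mathbb Ez=\operatorname{Re}z_0,\qquad \mathbb E|z|^2=|z_0|^2. \tag{4}
$$

**Lemma 1.** Let $R$ be a region.

(a) $\Lambda(\widehat R)=\operatorname{conv}\Lambda(R)$. In particular, $\alpha(R)=1$ if and only if $R$ is h-convex.

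(b) Centers of samples are dense in the upper half of $\widehat R$.

(c) If $R$ is not h-convex, some disk containing $R$ has on its boundary a nonreal point of $\widehat R\setminus\operatorname{conv}R$.

*Proof.* (a) The disk $\mathbb D(c,r)$ corresponds to the half-plane $s\le2cx+r^2-c^2$. By separation, $\Lambda(\widehat R)$ consists of the points with $s\ge x^2$ that lie in, or vertically below, the compact set $\operatorname{conv}\Lambda(R)$. Definition 1 implies that $\operatorname{Re}R$ is an interval contained in $R$. Thus $(x,x^2)\in\Lambda(R)$ over that interval, and the two sets coincide.

(b) By (a), the image of a point of $\widehat R$ is a finite convex combination of images of points of $R$. Shrink these points slightly toward $0$, move them to nearby nonreal rational points, round the weights, and add conjugates.

(c) Choose a vertical line that meets $\operatorname{conv}\Lambda(R)\setminus\Lambda(R)$. Let $\Lambda(z_0)$ be the highest point of $\operatorname{conv}\Lambda(R)$ on this line. The chord property gives $z_0\notin R$, so $z_0$ is nonreal and $\Lambda(z_0)$ is not an extreme point.

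It is therefore interior to a boundary segment, which cannot be vertical. The hull lies below the line through this segment, because it contains $\Lambda(\operatorname{Re}z_0)$. That line defines the required disk. Finally, an extreme point of a disk containing $R$ belongs to $\operatorname{conv}R$ only if it belongs to $R$. ∎

### B. From points to systems

The next lemma realizes a prescribed point by a causal system without leaving a given intersection of disks.

**Lemma 2 (Causal realization).** Let $K$ be an intersection of disks. Let $u\ne0$ and $y$ have a common period $T_0$, and suppose $z:=z(u,y)\in\operatorname{int}K$, computed over one period. Then some causal linear $H$ satisfies $\mathrm{SG}_e(H)\subset K$ and $Hu-y\in\mathcal L_2$.

*Proof.* Let $\chi$ be a Riemann map from the open unit disk onto $\operatorname{int}K$, with $\chi(0)$ real and $\chi'(0)>0$. By symmetry and uniqueness, its Taylor coefficients are real. Write $z=\chi(\rho e^{\mathrm j\theta})$ with $\rho<1$, and put

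$$
f(\zeta):=\chi(\rho\zeta)=\sum_{k\ge0}f_k\zeta^k.
$$

The coefficients $f_k$ decay geometrically.

In $\mathcal L_2[0,T_0]$, write $y=(\operatorname{Re}z)u+(\operatorname{Im}z)u^\perp$, where $u^\perp\perp u$ and $\|u^\perp\|=\|u\|$. Let $O$ rotate the plane of $u,u^\perp$ by $\theta$ and fix its orthogonal complement. Then $f(O)u=y$.

Let $S$ apply $O$ on each successive interval of length $T_0$ and delay the result by $T_0$. This is a causal isometry. Set $H:=f(S)$. Von Neumann's inequality gives

$$
\|H-cI\|\le\max_{|\zeta|\le1}|f(\zeta)-c|\le r
$$

for every disk $\mathbb D(c,r)\supset K$. By causality the same bound holds on each finite horizon, so $\mathrm{SG}_e(H)\subset K$. On the $n$th interval, counted from zero, $Hu$ equals $\sum_{k\le n}f_kO^ku$. This converges geometrically to $y$. ∎

We also need an upper bound on what a component can do. For a compact convex symmetric set $Q$, define

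$$
h_Q(x,w):=\max_{\zeta\in Q}\big(\operatorname{Re}\zeta\,\langle x,w\rangle+\operatorname{Im}\zeta\,[x,w]\big),\qquad |Q|:=\max_{\zeta\in Q}|\zeta|.
$$

As a function of the Gram matrix of $(x,w)$, $h_Q$ is continuous and positively homogeneous of degree one. Moreover, $|h_Q(x,w)|\le|Q|\|x\|\|w\|$.

**Lemma 3 (Support inequality).** If $(u,y)$ lies in $Q$, then for all $x,w$,

$$
\langle y,w\rangle\le h_Q(x,w)+|Q|\,\|u-x\|\,\|w\|.
$$

*Proof.* We can write $y=(\zeta_1I+\zeta_2J)u$ with $\zeta_1+\mathrm j\zeta_2\in Q$, $\zeta_2\ge0$, and $J$ skew-adjoint of norm at most one. Indeed, take a quarter turn in the plane of $u,y$, extended by zero, or take $J=0$ if they are dependent. The operator $\zeta_1I+\zeta_2J$ has norm at most $|Q|$. Since $Jx\perp x$, we have $\langle Jx,w\rangle\le[x,w]$. Splitting $u=x+(u-x)$ gives the claim. ∎

## IV. Network Certification by Circles

Let $K$ be the intersection of finitely many disks $\mathbb D(c_k,r_k)$ with $|c_k|<r_k$. Let $q_k$ be their forms (1), also applied to complex vectors. For weights $\lambda_{ik}\ge0$ of total sum one, define

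$$
\Phi(\lambda):=\max_{\omega\in[0,\infty],\ \|\eta\|=1}\ \sum_{i,k}\lambda_{ik}\,q_k\big((M(\mathrm j\omega)\eta)_i,\eta_i\big),\qquad \Phi^*:=\min_\lambda\Phi(\lambda).
$$

The condition $\Phi^*<0$ is the usual static multiplier test. We need a quantitative converse to it.

**Theorem 1 (Circle test).**

(a) If $\Phi^*<0$, then $M$ is $K$-stable.

(b) For every $\tau>1$ there is $\sigma\in(0,\tfrac12]$, depending only on $K$ and $\tau$, such that every $\tau K$-stable network satisfies

$$
\Phi^*\le-\varepsilon,\qquad \varepsilon:=\sigma\vartheta^{2m+2},\quad \vartheta:=\frac{\sigma}{m(1+\|M\|_\infty)}.
$$

*Proof.* *Step 1 (Sufficiency).* Take a minimizing $\lambda$ and a solution of (2), and put $v:=M\mathcal P_Ty$. Parseval's identity gives

$$
\sum_{i,k}\lambda_{ik}q_k(v_i,\mathcal P_Ty_i)\le\Phi^*\|\mathcal P_Ty\|^2.
$$

The contribution after time $T$ is nonnegative because $r_k>|c_k|$. We may therefore replace $v$ by $\mathcal P_Tv$. This is the soft–hard passage for positive-negative multipliers used in [1].

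Containment gives $\sum_{i,k}\lambda_{ik}q_k(\mathcal P_Tu_i,\mathcal P_Ty_i)\ge0$. Subtracting, and using $\mathcal P_Tu=\mathcal P_Tv+\mathcal P_Td$, we obtain

$$
|\Phi^*|\,\|\mathcal P_Ty\|^2\le C\|\mathcal P_Td\|\big(\|\mathcal P_Ty\|+\|\mathcal P_Td\|\big)
$$

with $C$ independent of $T$. This bounds $y$, and hence $u$, proving (a).

*Step 2 (An approximate oscillation).* Suppose $\Phi^*>-\varepsilon$. By the minimax theorem, there are finitely many pairs $(\omega_p,\eta_p)$ and probabilities $w_p$ such that

$$
\sum_pw_p\,q_k\big((M(\mathrm j\omega_p)\eta_p)_i,(\eta_p)_i\big)>-\varepsilon\quad\text{for all }i,k.
$$

By continuity on $[0,\infty]$, we may take the $\omega_p$ to be distinct positive rationals. Put $y(t):=\sum_p\sqrt{2w_p}\operatorname{Re}(\eta_pe^{\mathrm j\omega_pt})$, and let $u$ be the periodic response of $M$ to $y$. In the mean-square norm over one period, $\|y\|=1$ and $q_k(u_i,y_i)>-\varepsilon$.

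*Step 3 (Removing small outputs).* One of the intervals $[\vartheta^{n+1},\vartheta^n)$, $1\le n\le m+1$, contains none of the numbers $\|y_i\|$. For this $n$, call $i$ *large* if $\|y_i\|\ge\vartheta^n$. Some index is large, since $\max_i\|y_i\|\ge m^{-1/2}\ge\vartheta$.

Set all other outputs to zero, obtaining $\tilde y$ with periodic response $\tilde u$. Then

$$
\|\tilde u-u\|\le\|M\|_\infty\sqrt m\,\vartheta^{n+1}\le\sigma\vartheta^n.
$$

For each large $i$, it follows that

$$
q_k(u_i,y_i)>-\sigma\|y_i\|^2\ \text{ for all }k,\qquad\|\tilde u_i-u_i\|\le\sigma\|y_i\|.
$$

The first inequality forces $\|u_i\|\ge c_K\|y_i\|$ for a constant $c_K>0$. Hence $|z(u_i,y_i)-c_k|^2\le r_k^2+\sigma/c_K^2$, and $\tilde u_i$ differs from $u_i$ by a relative error of at most $\sigma/c_K$. Thus the distance from $z(\tilde u_i,y_i)$ to $K$ tends to zero with $\sigma$, uniformly over networks. Fix $\sigma$ so that $\tilde u_i\neq0$ and $z(\tilde u_i,y_i)\in\operatorname{int}\tau K$.

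*Step 4 (Destabilization).* For large $i$, take $H_i$ from Lemma 2 with the set $\tau K$. Take $H_i=0$ otherwise. Then $H\tilde u-\tilde y\in\mathcal L_2$, so $d:=\tilde u-MH\tilde u\in\mathcal L_2$. But $\tilde u\notin\mathcal L_2$. The network is not $\tau K$-stable, which proves (b). ∎

**Corollary 1.** For every region $R$ and every $\varrho>\alpha(R)$, there is a polynomial-time test for $R$ with loss $\varrho$.

*Proof.* We have $\widehat R\subset\operatorname{int}\varrho R$. By compactness, there are $\tau>1$ and a finite intersection $K$ of disks with rational data such that $R\subset K$ and $\tau K\subset\varrho R$. These choices do not depend on $M$.

Standard root bounds give a computable bound $\|M\|_\infty\le2^{\mathrm{poly}}$ in terms of the input size. Using this bound in Theorem 1, $\log(1/\varepsilon)$ is polynomial.

The convex function $\Phi$ can be evaluated to polynomially many bits by bisection. Each comparison asks whether a rational Hermitian matrix function is negative definite at all frequencies. This is decided by checking $\omega=\infty$ and applying Sturm's theorem to its determinant.

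The ellipsoid method [22] therefore computes $\Phi^*$ within $\varepsilon/3$ in polynomial time. Accept if the estimate is below $-\varepsilon/2$. Theorem 1 gives both requirements of Definition 2. ∎

**Corollary 2 (One circle per component).** Let $R$ be an h-convex region, and let $M$ be $\varrho R$-stable for some $\varrho>1$. Then there are disks $\mathbb D_i\supset R$ such that the loop is stable whenever $\mathrm{SG}_e(H_i)\subset\mathbb D_i$ for all $i$.

*Proof.* Choose $K$ as above, so that $\Phi(\lambda)<0$ for some $\lambda$. Step 1 uses only the forms $\sum_k\lambda_{ik}q_k$. Each is a nonnegative multiple of the form of a single disk containing $K$. ∎

## V. Hardness Beyond Circles

A signal concentrated on one channel can experience any single gain in $R$. A signal spread over many channels with different gains experiences their hyperbolic average, which may lie outside $R$. We first show that it is NP-hard to tell whether an interconnection sustains concentrated signals. We then convert this difference into a stability gap.

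### A. Concentrated and flat signals

Consider arrays $x=(x_{v,l})$, with $v\in V$ and $1\le l\le L$, whose entries belong to a real Hilbert space. The block $x_v$ is *$\delta$-flat* if $\|x_{v,l}\|^2\le\delta\|x_v\|^2$ for all $l$. A *labeling vector* is a real array in which every block is a standard basis vector.

**Lemma 4.** For every $\delta\in(0,1)$ there are constants $L$ and $C_\delta$ for which the following problem is NP-hard. The input is a symmetric rational matrix $A$ on $(\mathbb R^L)^V$, with $\|A\|\le1$ and at most $C_\delta$ nonzero entries per row. One must distinguish between:

- **Yes:** $Ax^*=x^*$ for some labeling vector $x^*$.
- **No:** for every Hilbert-valued array $\xi$, the blocks of $A\xi$ that are not $\delta$-flat have total squared norm at most $\delta\|\xi\|^2$.

*Proof.* *Step 1 (Construction).* Given an instance of Proposition 1, define a positive semidefinite matrix $\Delta$ by

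$$
x^\top\Delta x=\sum_{e=\{v,w\}}\sum_{p=1}^{L_0}\Big(\sum_{l:\,\pi_{e,v}(l)=p}x_{v,l}-\sum_{l:\,\pi_{e,w}(l)=p}x_{w,l}\Big)^2 .
$$

Its absolute row sums are at most $C_0:=2DL_0$, and its entries between distinct blocks are nonpositive. For a rational $t\in(0,1/C_0]$ and an integer $k$, both fixed below, put

$$
A:=(I-t\Delta)^{\otimes k},\qquad V:=V_0^k,\qquad L:=L_0^k.
$$

This matrix has the required norm and sparsity, and can be built in polynomial time. A satisfying labeling gives a vector in $\ker\Delta$, whose tensor power proves the Yes case. From now on, assume that every labeling violates at least $\eta_0|V_0|$ edges.

*Step 2 (A strict contraction).* Let $B$ be the entrywise absolute value of $I-t\Delta$. Then $B=I-t\Delta'$, where $\Delta'$ differs from $\Delta$ only in the signs of off-diagonal entries within a block. In particular, $\|\Delta'\|\le C_0$.

Suppose $f\ge0$ has in each block a single possibly nonzero entry, $\varphi_v=f_{v,l(v)}$. Then

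$$
E:=f^\top\Delta'f=f^\top\Delta f=\sum_{\text{satisfied}}(\varphi_v-\varphi_w)^2+\sum_{\text{violated}}(\varphi_v^2+\varphi_w^2).
$$

By (3), $\sum_v(\varphi_v-\bar\varphi)^2\le E/\eta_0$. Summing $\bar\varphi^2\le2\varphi_v^2+2(\varphi_v-\bar\varphi)^2$ over one endpoint of each violated edge gives

$$
\eta_0|V_0|\bar\varphi^2\le2E+2DE/\eta_0.
$$

Together these bounds give $E\ge\eta_1\|f\|^2$ for a rational constant $\eta_1\in(0,1)$. Choose $t:=\eta_1/C_0^2$. Then

$$
\|Bf\|^2\le(1-2t\eta_1+t^2C_0^2)\|f\|^2=\beta^2\|f\|^2,\qquad\beta^2:=1-\eta_1^2/C_0^2<1.
$$

Every nonnegative array is a convex combination of such arrays with the same block sums. Consequently,

$$
\|Bf\|^2\le\beta^2\sum_v\Big(\sum_lf_{v,l}\Big)^2\quad\text{for all }f\ge0. \tag{5}
$$

*Step 3 (Tensorization).* This step follows the idea of [19]. Suppose nonnegative matrices $B_1,B_2$ satisfy (5) with constants $\beta_1,\beta_2$. Apply (5) for $B_1$ to the nonnegative array $(I\otimes B_2)f$, and then (5) for $B_2$:

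$$
\|(B_1\otimes B_2)f\|^2\le\beta_1^2\sum_v\Big\|B_2\sum_lf_{v,l,\cdot,\cdot}\Big\|^2\le\beta_1^2\beta_2^2\sum_{v,v'}\Big(\sum_{l,l'}f_{v,l,v',l'}\Big)^2 .
$$

Hence $B^{\otimes k}$ satisfies (5) with constant $\beta^k$.

*Step 4 (Flatness).* Let $x=A\xi$, and write $|x|$ and $|\xi|$ for the arrays of entrywise norms. Then $|x|\le B^{\otimes k}|\xi|$ entrywise. Let $f$ retain one largest entry of $|x|$ in each block. Since $B$ is symmetric,

$$
\|f\|^2=\langle f,|x|\rangle\le\langle B^{\otimes k}f,|\xi|\rangle\le\beta^k\|f\|\|\xi\|.
$$

The blocks that are not $\delta$-flat thus have total squared norm at most $\|f\|^2/\delta\le\beta^{2k}\|\xi\|^2/\delta$. Choose $k$ with $\beta^k\le\delta$. ∎

### B. Components of bounded dimension

**Theorem 2.** Let $R\subset Q$ be regions, with $Q$ convex and $\widehat R\not\subset Q$. It is NP-hard to distinguish networks that are not $R$-stable from networks that are $Q$-stable.

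This holds for constant matrices $M$ whose component dimensions and numbers of nonzero entries per row are bounded in terms of $R$ and $Q$. In the first case, the destabilizing components are constant matrices.

*Proof.* *Step 1 (A separating functional).* By Lemma 1(b), some sample $Z$ of $R$ has center $z_0=x_0+\mathrm jy_0\notin Q$. Since $Q$ is convex and symmetric with $0$ in its interior, there are $\nu_1\in\mathbb R$ and $\nu_2>0$ such that

$$
\nu_1x_0+\nu_2y_0=1,\qquad\theta:=\max_{\zeta\in Q}(\nu_1\operatorname{Re}\zeta+\nu_2\operatorname{Im}\zeta)\in(0,1).
$$

The numbers $x_0$ and $y_0^2$ are rational, so we may take $\nu_1$ and $\nu_2/y_0$ rational. Define $g(z):=\nu_1+(\nu_2/y_0)(z-x_0)$. By (4),

$$
\mathbb Eg=\nu_1,\qquad\mathbb E|g|^2=\nu_1^2+\nu_2^2,\qquad\mathbb E\big[\overline{g(z)}\,z\big]=1. \tag{6}
$$

*Step 2 (The network).* Take $A$ from Lemma 4, with $\delta$ fixed in Step 4. Identify $\mathbb C$ with $\mathbb R^2$. Introduce one component, with signals in $\mathbb C^L$, for each pair $(v,s)\in V\times Z^L$. Give the component signals the squared norm $\sum_v\mathbb E_s\|\cdot\|^2$, and take adjoints accordingly. For $x\in(\mathbb C^L)^V$, define

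$$
(Ux)_{v,s}:=x_v,\qquad(Wx)_{v,s}:=\big(g(s_l)x_{v,l}\big)_{l=1}^L,\qquad M:=UA^2W^*.
$$

The matrix $M$ is rational, has the stated bounds, and can be built in polynomial time.

*Step 3 (Yes instances).* Let $x^*$ have labels $l(v)$. Let $H_{v,s}$ be multiplication by the complex number $s_{l(v)}$. Its hard SG consists of that number and its conjugate, and so lies in $R$.

For the constant signal $u=Ux^*$, the last identity in (6) gives $W^*Hu=x^*$. Therefore $MHu=UA^2x^*=u$. This is a nonzero solution of (2) with $d=0$, so $M$ is not $R$-stable.

*Step 4 (No instances).* Take any solution of (2) with $\mathrm{SG}_e(H_{v,s})\subset Q$, and restrict all signals to $[0,T]$. Put $\xi:=AW^*y$ and $x:=A\xi$. Then $u=Ux+d$ and $\|x\|\le\|\xi\|$. Below, $C$ denotes constants independent of $\delta$, $L$ and $T$. Lemma 3 gives

$$
\|\xi\|^2=\langle y,Wx\rangle\le\sum_v\mathbb E_s\,h_Q\big(x_v,(Wx)_{v,s}\big)+C\|\xi\|\|d\|. \tag{7}
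$$

The summand for any block is at most $C\|x_v\|^2$.

Now let $x_v\ne0$ be $\delta$-flat, and put $p_l:=\|x_{v,l}\|^2/\|x_v\|^2$. After division by $\|x_v\|^2$, the Gram matrix of the pair in (7) has entries

$$
1,\qquad\sum_lp_l\operatorname{Re}g(s_l),\qquad\sum_lp_l|g(s_l)|^2.
$$

These are bounded, have the means given by (6), and have variances at most $C\sum_lp_l^2\le C\delta$. At the mean Gram matrix, $h_Q$ equals $\theta$. By Chebyshev's inequality and continuity, the summand is at most $(\theta+o(1))\|x_v\|^2$ as $\delta\to0$, uniformly in $L$ and $x_v$.

The remaining blocks carry squared norm at most $\delta\|\xi\|^2$. Thus

$$
\|\xi\|^2\le\big(\theta+o(1)+C\delta\big)\|\xi\|^2+C\|\xi\|\|d\|.
$$

Fix $\delta$ so that the coefficient in parentheses is below one. Then $\xi$, and hence $u$, is bounded by a multiple of $\|d\|$ independent of $T$. The network is $Q$-stable. ∎

### C. Scalar components

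With scalar components the Gram matrix need not concentrate. A rotational symmetry controls its fluctuations instead.

Let $Q$ be a convex region, let $c\in\mathbb R$, and let $\zeta_0\neq0$ have $\operatorname{Im}\zeta_0\ge0$. For $\kappa\in[0,1]$ and $\psi\in[0,2\pi]$, let $e,e'$ be vectors with Gram matrix

$$
\Gamma(\kappa,\psi):=\begin{bmatrix}1+\kappa\cos\psi&\kappa\sin\psi\\ \kappa\sin\psi&1-\kappa\cos\psi\end{bmatrix}.
$$

Define

$$
\Psi(\kappa):=\frac1{2\pi|\zeta_0|^2}\int_0^{2\pi}h_{Q-c}\big(e,\ \operatorname{Re}\zeta_0\,e+\operatorname{Im}\zeta_0\,e'\big)\,d\psi. \tag{8}
$$

**Theorem 3.** Let $R\subset Q$ be regions, with $Q$ convex. Suppose that $c+\zeta_0\in\widehat R$, $|c|<|\zeta_0|$, and $\max_\kappa\Psi(\kappa)<1$. Then it is NP-hard to distinguish networks that are not $R$-stable from networks that are $Q$-stable, even for constant $M$ and scalar components.

*Proof.* *Step 1 (The network).* Both strict inequalities persist under small changes of $c$ and $\zeta_0$. By Lemma 1(b), we may assume that $c$ is rational and that $c+\zeta_0$ is the center of a sample $Z$. Put $r:=|\zeta_0|$. Then $r^2=\mathbb E|z-c|^2$ is rational.

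Take $A$ from Lemma 4. Index the components by $(v,s,f)$, where $s\in Z^L$ and $f\in\{\pm1,\pm\mathrm j\}^L$. Use the squared norm $\sum_v\mathbb E_{s,f}|\cdot|^2$, and define

$$
(Ux)_{v,s,f}:=\operatorname{Re}\sum_lf_lx_{v,l},\qquad(Wx)_{v,s,f}:=\operatorname{Re}\sum_lf_l(s_l-c)x_{v,l}.
$$

Then $U^*U=\frac12I$ and $W^*W=\frac{r^2}2I$. Hence $N:=\frac2{r^2}UA^2W^*$ has norm at most $1/r$. Since $|c|<r$, we may set $M:=(I+cN)^{-1}N$. The interconnection equation becomes

$$
u=N(y-cu)+d',\qquad d':=(I+cN)d.
$$

*Step 2 (Yes instances).* Put $x(t):=x^*e^{\mathrm jt}$, $u:=Ux$ and $y:=cu+Wx$. Then $N(y-cu)=u$. Each component must send $\operatorname{Re}(f_le^{\mathrm jt})$ to $\operatorname{Re}(s_lf_le^{\mathrm jt})$, where $l=l(v)$. Over one period, this pair has the point $s_l$, up to conjugation.

The chord $[s_l,\bar s_l]$ lies in $\operatorname{int}R$. It is therefore interior to a thin lens $K\subset R$, formed by two disks with distant centers on opposite sides. Lemma 2 gives components with hard SGs in $R$ and $Hu-y\in\mathcal L_2$. Thus $d=u-MHu\in\mathcal L_2$ while $u\notin\mathcal L_2$.

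*Step 3 (Flat blocks).* We claim that every $\delta$-flat block satisfies

$$
\mathbb E_{s,f}\,h_{Q-c}\big((Ux)_{v,s,f},(Wx)_{v,s,f}\big)\le\tfrac{r^2}2\big(\max\Psi+o(1)\big)\|x_v\|^2 \tag{9}
$$

as $\delta\to0$, uniformly in $L$ and $x_v$. Normalize $\|x_v\|=1$.

Let $G_l,G_l'$ be independent circular complex Gaussians of unit variance. Since $\mathbb Ef_l=\mathbb Ef_l^2=0$, equation (4) shows that the pairs

$$
\big(f_l,\ f_l(s_l-c)\big)\quad\text{and}\quad\big(G_l,\ \operatorname{Re}\zeta_0\,G_l+\operatorname{Im}\zeta_0\,G_l'\big)
$$

have the same real first and second moments. We compare them by Lindeberg's replacement argument.

Given $\epsilon>0$, approximate $h_{Q-c}$ by a smooth compactly supported function of the Gram matrix $\Sigma$, with error at most $\epsilon(1+(\operatorname{tr}\Sigma)^2)$. Fourth moments are uniformly bounded for both laws, so the expected error is $O(\epsilon)$.

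As a function of the two vectors, the approximation has a bounded third derivative, with a bound independent of the Hilbert space. Replace the coefficient pairs one at a time. Taylor's formula bounds the total change in expectation by

$$
C_\epsilon\sum_l\|x_{v,l}\|^3\le C_\epsilon\sqrt\delta.
$$

It therefore suffices to prove (9) for the Gaussian coefficients.

In that case the pair is $(e,\operatorname{Re}\zeta_0\,e+\operatorname{Im}\zeta_0\,e')$. Here $e,e'$ are independent, identically distributed centered Gaussian vectors with $\mathbb E\|e\|^2=\frac12$. Write their Gram matrix as $S\,\Gamma(\kappa,\psi)$, where $S=\frac12(\|e\|^2+\|e'\|^2)$.

Rotating the pair $(e,e')$ preserves its law, fixes $S$ and $\kappa$, and shifts $\psi$. The expectation is therefore $r^2\,\mathbb E[S\Psi(\kappa)]\le\frac{r^2}2\max\Psi$. This proves (9).

*Step 4 (No instances).* On $[0,T]$, put $\xi:=\frac2{r^2}AW^*(y-cu)$ and $x:=A\xi$. Then

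$$
u=Ux+d',\qquad\tfrac{r^2}2\|\xi\|^2=\langle y-cu,Wx\rangle.
$$

For each component, the pair $(u_i,y_i-cu_i)$ lies in $Q-c$. Apply Lemma 3, using (9) on flat blocks and the bound $C\|x_v\|^2$ on the others. For any fixed $\theta\in(0,1)$ with $\theta\ge\max\Psi$, this gives

$$
\|\xi\|^2\le\big(\theta+o(1)+C\delta\big)\|\xi\|^2+C\|\xi\|\|d\|.
$$

A sufficiently small fixed $\delta$ proves $Q$-stability. ∎

## VI. The Threshold for Stability Tests

Write $\mathcal E(a,b):=\{x+\mathrm jy:x^2/a^2+y^2/b^2\le1\}$. We say that a loss is *NP-hard* if a polynomial-time test with that loss would imply P = NP.

**Theorem 4 (Threshold and dichotomy).** Let $R$ be a region.

(a) Every loss $\varrho>\alpha(R)$ is achieved in polynomial time by the circle test.

(b) If $R$ is convex, every loss $1\le\varrho<\alpha(R)$ is NP-hard. This holds for constant interconnections whose component dimensions and row sparsity are bounded in terms of $R$ and $\varrho$.

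(c) If $R$ is not h-convex, some loss $\varrho>1$ is NP-hard, even for constant interconnections of scalar components.

(d) If $R=\mathcal E(a,b)$ with $a>b$, statement (c) holds for every $1\le\varrho<\min\{a/b,\sqrt2\}$.

*Proof.* Part (a) is Corollary 1. Part (b) is Theorem 2 with $Q=\varrho R$.

For (c), take $\mathbb D(c,r)$ and $z_0$ from Lemma 1(c), with $\operatorname{Im}z_0>0$. Put $\zeta_0:=z_0-c$ and $Q:=\operatorname{conv}R$. Since $0\in\operatorname{int}R$, we have $|c|<r=|\zeta_0|$. Let $w$ be the second argument in (8). As $|Q-c|\le r$,

$$
h_{Q-c}(e,w)\le r\|e\|\|w\|\le\tfrac12\big(r^2\|e\|^2+\|w\|^2\big). \tag{10}
$$

The last expression has average $r^2$ over $\psi$.

At $\kappa=0$, the first inequality in (10) is strict because $\zeta_0\notin Q-c$. For $\kappa>0$, the second is strict on an open set of angles, because

$$
r^2\|e\|^2-\|w\|^2=r^2\kappa\big(\cos\psi-\cos(\psi-2\arg\zeta_0)\big)
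$$

and $\zeta_0$ is nonreal. By continuity, $\max\Psi<1$. This remains true when $Q$ is replaced by $\varrho Q$ for some $\varrho>1$. Theorem 3 applies, and $\varrho Q$-stability implies $\varrho R$-stability.

For (d), take $c=0$, $\zeta_0=\mathrm ja$ and $Q=\varrho R$. Every disk containing $\pm a$ contains $\mathrm ja$, so $\zeta_0\in\widehat R$. Since $\det\Gamma=1-\kappa^2$, Jensen's inequality gives

$$
\Psi(\kappa)=\frac{\varrho}{2\pi}\int_0^{2\pi}\sqrt{\kappa^2\sin^2\psi+(1-\kappa^2)\frac{b^2}{a^2}}\,d\psi
\le\varrho\max\Big\{\frac1{\sqrt2},\frac ba\Big\}<1.
$$

Theorem 3 applies again. ∎

**Remark 1 (Other certificates).** In the hard ranges, unless NP = coNP, no system of polynomial-size, efficiently checkable certificates of $R$-stability covers all $\varrho R$-stable networks. Such certificates would witness the No instances of Proposition 1. This applies to dynamic multipliers and sum-of-squares certificates of polynomial bit size.

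**Remark 2 (Well-posedness).** All destabilized loops can be made well posed.

- In Theorem 1, choose $\chi(0)=0$ in Lemma 2, so that every component contains a delay.
- In Theorem 2, multiply the gains by a stable first-order filter with unit DC gain and feedthrough $1-\epsilon$. For small $\epsilon>0$, the SGs stay in $R$ and the algebraic loop is invertible.
- In Theorem 3, choose the real feedthrough terms $\chi(0)$ generically.

**Remark 3 (Other component classes).** The destabilizing components are linear, and the stability estimates apply to differences of solutions. Theorem 4 therefore also holds for hard scaled *relative* graphs and incremental stability. Part (b) remains true for LTI components. The loss guarantee in part (a) uses time-varying components and is not claimed for the LTI class.

## VII. Examples

### A. Tall and wide regions

The image of an ellipse is

$$
\Lambda(\mathcal E(a,b))=\big\{(x,s):x^2\le s\le b^2+(1-b^2/a^2)x^2\big\}.
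$$

It is convex exactly when $a\le b$, in agreement with [1]. In that case, Corollary 2 shows that circles chosen for the given network recover the full margin of the ellipse.

If $a>b$, the hull is $\mathbb D(0,a)$ and the threshold is $a/b$. For $a/b\le\sqrt2$, the same threshold holds with scalar components.

For the square with vertices $\pm1\pm\mathrm j$, the top edge is replaced in the hull by an arc of radius $\sqrt2$. Its threshold is $\sqrt2$.

### B. A network on which a wide ellipse helps

Let $a>b$, take one component with two channels, and let $M=J/a$, where $J$ is a quarter turn. Apply Lemma 3 with $Q=\varrho\mathcal E(a,b)$, $x=My$ and $w=y$. On every horizon,

$$
\|y\|^2\le\varrho\frac ba\|y\|^2+\varrho a\|d\|\|y\|.
$$

The network is therefore $\varrho\mathcal E(a,b)$-stable for all $\varrho<a/b$. Yet every disk containing $\mathcal E(a,b)$ contains $\pm\mathrm ja$, and so admits the destabilizing gain $M^{-1}$.

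A wide ellipse can thus improve on circles by the full factor $a/b$ on a particular network. By Theorem 4, no polynomial-time test guarantees a fixed part of this improvement on all networks, unless P = NP.

## VIII. Conclusion

For the regions of Definition 1, hyperbolic convexity separates the network stability problems that admit polynomial-time tests with loss arbitrarily close to one from those that do not, unless P = NP. For convex regions, the best achievable loss is the dilation needed to cover the h-convex hull, and circles approach it.

The hardness results are worst-case statements with large constants, and they leave room for better tests on special topologies. The exact threshold remains open for general nonconvex regions, and for scalar components when the ellipse has $a/b>\sqrt2$.
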